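\documentclass[preprint,1p,times]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\biboptions{numbers,sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\vc}{\operatorname{vc}}
\newcommand{\HomNC}{\textnormal{\textsc{HomNC}}}

\begin{document}

\begin{frontmatter}

\title{An Elementary Proof that Homogeneous Network Caching is Fixed-Parameter Tractable in the Number of Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In homogeneous network caching (\HomNC{}), unit-size contents are distributed among caches of limited capacity so as to maximize the weighted rate of cache hits. Pint\'er and Stangl showed that the problem is fixed-parameter tractable in the number $C$ of caches by reducing it to $n$-fold integer programming. We give a short proof that uses no linear or integer programming and invokes no outside theorem. The caches are filled one slot at a time. A pigeonhole argument shows that optimality can be restored after each new slot by moving a number of contents bounded in terms of $C$, and a longest-path computation restores it. The resulting deterministic algorithm runs in time $2^{O(C^3)}|I|^{O(1)}$ on an instance $I$ with arbitrary capacities and rational weights.
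\end{abstract}

\end{frontmatter}

\section{Introduction}

A network can answer a request cheaply when the requested content is already stored near the user. Deciding in advance what each cache should hold is therefore a basic task in content delivery and wireless systems \cite{paschos}. When users can reach several caches, the decisions for different caches interact, and the problem is NP-hard \cite{shanmugam}. This note concerns the homogeneous version, \HomNC{}, in which every content occupies one slot of a cache.

Ganian, Mc Inerney and Tsigkari \cite{ganian} mapped the parameterized complexity of network caching. They left open whether \HomNC{} is fixed-parameter tractable in the number $C$ of caches, showed that several other parameterizations are equivalent to this one, and conjectured W[1]-hardness. Pint\'er and Stangl \cite{pinter} refuted the conjecture by giving an algorithm with running time $f(C)|I|^{O(1)}$ for a computable $f$. We prove their theorem from first principles.

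\begin{theorem}[Main theorem]\label{thm:main}
Given a \HomNC{} instance with $C$ caches and binary encoding length $|I|$, an allocation of maximum value can be computed deterministically in time $2^{O(C^3)}|I|^{O(1)}$. In particular, \HomNC{} is fixed-parameter tractable in $C$.
\end{theorem}

The algorithm starts with empty caches and adds one slot per round, keeping a placement that is optimal for the slots added so far. One new slot never forces more than $(2\cdot3^C+1)^C$ contents to move. Each round can thus be carried out by a dynamic program that records only how far the cache loads deviate from those of the previous optimum. The number of rounds is at most $C$ times the size of the catalog.

To see what is being simplified, one has to look behind the earlier reduction. The formulation in \cite{pinter} is short, but tractability comes entirely from the algorithms for $n$-fold integer programming \cite{deloera,hemmecke,jansen}. These improve a feasible solution repeatedly. They need a structural bound on Graver basis elements, a decomposition of the difference of two solutions into such elements, a search for a good improving step, and a convergence analysis; see also \cite{ehk}. A later algorithm instead solves a relaxation and applies a proximity theorem \cite{cehrw}. One could also count the contents stored in each subset of caches by an integer variable and combine total unimodularity with Lenstra's algorithm \cite{lenstra}, in the manner of \cite{cklpp}. This again puts the difficulty into a general integer programming theorem. The short recent algorithms for multiple-choice integer programs \cite{rohwedder,jos} do not suffice here: with $n$ contents their bounds contain a factor $n^{O(C)}$, as does the dynamic program of \cite[Theorem~3]{ganian}.

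Our proof needs no convergence analysis, no decomposition theorem and no relaxation, because each round starts at an exact optimum and ends at one. Its individual steps have clear precedents. Raising a demand by one unit at a time is familiar from the successive shortest path method for flows. Lemma~\ref{lem:slot} is a sensitivity bound in the tradition of Cook et al.\ \cite{cook}, and bounds of this kind also follow from those on Graver bases \cite{ehk}. We prove it with the repeated-prefix-sum exchange of Eisenbrand and Weismantel \cite{ew}. Where they use the Steinitz lemma, we only interleave groups of equal vectors at a uniform rate, a device that Rohwedder \cite[Section~3]{rohwedder} uses alongside that lemma. The dynamic program is that of \cite[Theorem~3]{ganian}, confined to a box as in \cite{hemmecke,ew}. The contribution is the observation that these elementary steps alone make a complete proof.

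As in \cite{pinter}, the theorem extends to the other parameters left open in \cite{ganian}, which are defined in Section~\ref{sec:definitions}.

\begin{corollary}[\cite{pinter}]\label{cor:six}
Each of the parameters
\[
  C,\qquad U,\qquad U+K,\qquad C+U,\qquad C+\lambda,\qquad \vc(G)
\]
makes \HomNC{} fixed-parameter tractable.
\end{corollary}

Section~\ref{sec:definitions} states the problem. Section~\ref{sec:main} contains the whole proof of Theorem~\ref{thm:main}, and Section~\ref{sec:consequences} derives Corollary~\ref{cor:six}. Section~\ref{sec:conclusion} comments on the dependence on $C$.

\section{Definitions}\label{sec:definitions}

An instance of \HomNC{} specifies a bipartite graph $G$ between a set $\Ccal$ of caches and a set $\Ucal$ of users, and lists a catalog $\Scal$ of contents. Each cache $c$ has a capacity $\kappa(c)\in\Z_{\ge0}$. Each user $u$ has a weight $w(u)\in\Q_{\ge0}$ and requests content $s$ with probability $p_{u,s}\in\Q_{\ge0}$. There is also a target $\ell\in\Q_{\ge0}$. Numbers are given in binary, and $N(\cdot)$ denotes neighborhoods in $G$.

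An \emph{allocation} $A$ stores a set $A(c)\subseteq\Scal$ of at most $\kappa(c)$ contents in each cache $c$. Its value is
\[
  \val(A)=\sum_{u\in\Ucal}\ \ \sum_{s\in\bigcup_{c\in N(u)}A(c)} w(u)\,p_{u,s},
\]
and the question is whether some allocation has value at least $\ell$.

We write $C=|\Ccal|$, $U=|\Ucal|$ and $n=|\Scal|$. Further, $K$ is the largest capacity, $\lambda$ is the largest number of contents that one user requests with positive probability, and $\vc(G)$ is the size of a smallest vertex cover of $G$. The $i$th unit vector of $\Z^C$ is $e_i$.

\section{The main theorem: filling the caches one slot at a time}\label{sec:main}

The problem is trivial without caches or without contents, so let $\Ccal=\{c_1,\dots,c_C\}$ and $\Scal=\{1,\dots,n\}$ with $C,n\ge1$. A \emph{pattern} is a vector $y\in\{0,1\}^C$, read as the set of caches that hold some content. Let $v_s(y)$ be the sum of $w(u)p_{u,s}$ over the users $u$ adjacent to at least one cache of $y$. A \emph{placement} $X=(x_1,\dots,x_n)$ gives a pattern to every content, and we put
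\[
  \load(X)=\sum_{s=1}^n x_s,\qquad \val(X)=\sum_{s=1}^n v_s(x_s).
\]
Allocations are the same as placements whose load respects the capacities, and the two notions of value agree. Call a placement \emph{optimal} if no placement \emph{of the same load} has larger value.

Storing an extra copy never lowers the value. Hence some allocation of maximum value has load exactly $k=(k_1,\dots,k_C)$, where $k_i=\min\{\kappa(c_i),n\}$. Our task is therefore to find an optimal placement of load $k$.

\begin{lemma}\label{lem:order}
A finite family of nonzero vectors in $\{-1,0,1\}^C$ with sum $e_i$ can be ordered so that every prefix sum lies in $\{-3^C,\dots,3^C\}^C$.
\end{lemma}

\begin{proof}
Group equal vectors together; there are at most $3^C-1$ groups. Give the members of a group of size $m$ the time stamps $\frac1m,\frac2m,\dots,\frac mm$, and sort the whole family by time stamp, breaking ties arbitrarily.

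Consider a nonempty prefix, and let $t\le1$ be its last stamp. It contains every vector stamped before $t$ and none stamped after $t$, so it contains between $tm-1$ and $tm$ members of each group of size $m$. Exactly $tm$ members of each group would sum to $te_i$. Thus the prefix sum differs from $te_i$ by at most $3^C-1$ in each coordinate.
\end{proof}

Let $R=(2\cdot3^C+1)^C$ be the number of points in the box of Lemma~\ref{lem:order}.

\begin{lemma}\label{lem:slot}
Let $X$ be an optimal placement of load $b$, and suppose that $b_i<n$. Then some optimal placement of load $b+e_i$ differs from $X$ on at most $R$ contents.
\end{lemma}

\begin{proof}
Placements of load $b+e_i$ exist, since some content is missing from $c_i$ in $X$. Among the optimal ones, choose $Y=(y_1,\dots,y_n)$ so that $D=\{s:y_s\ne x_s\}$ is smallest. The vectors $y_s-x_s$ with $s\in D$ sum to $e_i$; order them by Lemma~\ref{lem:order}. If $|D|>R$, then two nonempty prefixes have the same sum. Their difference is a nonempty set $Z\subseteq D$ with
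\[
  \sum_{s\in Z}x_s=\sum_{s\in Z}y_s.
\]
Let $X$ and $Y$ trade their patterns on $Z$, and call the results $X'$ and $Y'$. Neither load changes, and
\[
  \val(X')+\val(Y')=\val(X)+\val(Y).
\]
Since $X$ is optimal, $\val(X')\le\val(X)$, and so $\val(Y')\ge\val(Y)$. Then $Y'$ is optimal and differs from $X$ only on $D\setminus Z$, contrary to the choice of $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The empty placement is the only one of load $0$, so it is optimal. We raise the load from $0$ to $k$ in at most $Cn$ rounds. A round receives an optimal placement $X$ of load $b\le k$ and an index $i$ with $b_i<k_i$, and it returns an optimal placement of load $b+e_i$, as follows.

Let $B=\{-R,\dots,R\}^C$. Form an acyclic digraph on $\{0,\dots,n\}\times B$ that has, for every content $s$, pattern $y$ and point $z\in B$ with $z+y-x_s\in B$, an arc
\[
  (s-1,\;z)\longrightarrow(s,\;z+y-x_s)\qquad\text{of weight }v_s(y).
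\]
A path from $(0,0)$ to $(n,e_i)$ selects one pattern per content. It describes a placement of load $b+e_i$ whose value is the weight of the path. The placement $Y$ of Lemma~\ref{lem:slot} is described by such a path: each partial sum $\sum_{r\le s}(y_r-x_r)$ has at most $R$ nonzero terms, all in $\{-1,0,1\}^C$, and hence lies in $B$. A heaviest path from $(0,0)$ to $(n,e_i)$ therefore gives an optimal placement of load $b+e_i$.

The digraph has at most $n\,2^C(2R+1)^C=2^{O(C^3)}n$ arcs, and a heaviest path is found in one pass through its layers. After the $2^Cn$ numbers $v_s(y)$ have been computed from their definition, all rounds together take $2^{O(C^3)}n^2$ additions and comparisons. Every path weight is a sum of terms $w(u)p_{u,s}$ over distinct pairs $(u,s)$, so it has bit length polynomial in $|I|$. Comparing the final value with $\ell$ decides the instance.
\end{proof}

\section{Consequences for the remaining parameterizations}\label{sec:consequences}

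For completeness we derive Corollary~\ref{cor:six} by merging twin caches, following \cite[Observation~5]{ganian} and \cite[Section~4]{pinter}.

\begin{proof}[Proof of Corollary~\ref{cor:six}]
Both $\Ccal$ and $\Ucal$ are vertex covers of $G$, so each of the six parameters is at least $p=\vc(G)$. It suffices to treat $p$.

Replace every class of caches with a common neighborhood by a single cache having that neighborhood and their total capacity. This keeps the maximum value. Indeed, only the union of the sets stored in the class affects the users, and a set can be such a union exactly when its size is at most the total capacity. The neighborhood of a cache outside a minimum vertex cover is a subset of that cover. Hence at most $p+2^p$ caches remain, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The tractability of \HomNC{} with few caches follows from one exchange argument and a sequence of longest-path computations. The proof uses only that contents have unit size, that the value is a sum over the contents, and that extra copies do no harm.

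Our factor $2^{O(C^3)}$ is larger than the factor $(2C)^{O(C^2)}$ that the bound of \cite{jansen} gives for the formulation in \cite{pinter}. The same algorithm attains the smaller factor if one is willing to quote the Steinitz lemma \cite{grinberg}: for any norm on $\mathbb{R}^C$, a finite family of vectors of norm at most $1$ with sum zero can be ordered so that all prefix sums have norm at most $C$. Apply this, in the maximum norm, to the family of Lemma~\ref{lem:order} together with $-e_i$, and rotate the order cyclically so that $-e_i$ comes last. Each new prefix sum is a difference of two old ones, so Lemma~\ref{lem:order} holds with $2C$ in place of $3^C$. We may then take $R=(4C+1)^C$, and the rounds use $(2C)^{O(C^2)}n^2$ additions and comparisons in total. We leave open the question of \cite{pinter} whether the dependence on $C$ can be improved further.

\end{document}
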